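# Adaptive Momentum Cannot Accelerate Two-step and Multi-step Krasnosel'skiĭ–Mann Algorithms beyond Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best convergence exponent of fixed-point algorithms whose next iterate is an affine combination of $x^k,Tx^k,\dots,T^mx^k$. This class contains the two-step Krasnosel'skiĭ–Mann (KM) algorithm with adaptive momentum, SQUAREM, and the classical polynomial extrapolation methods in cycling mode. For every $\alpha\in(0,1)$, we construct one $\alpha$-averaged nonexpansive operator and one starting point for which every such sequence with bounded residuals satisfies $\|Tx^k-x^k\|\ge c\,k^{-1/2}(m+\log k)^{-36}$. The coefficients are arbitrary real numbers. They may be adaptive, random, or chosen with full knowledge of the operator. Hence no momentum rule improves the exponent $1/2$ of the Picard iteration. The obstruction is nonlinear: one fixed two-step schedule attains the optimal order $O(1/k)$ for all affine nonexpansive operators.

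**Key words.** Krasnosel'skiĭ–Mann algorithm, adaptive momentum, vector extrapolation, averaged nonexpansive operator, lower bound

**MSC codes.** 47H09, 47J26, 65B05, 65K05, 90C25

## 1. Introduction

Many splitting algorithms in convex optimization and imaging compute a fixed point of an operator $T$ on a real Hilbert space $\mathcal H$. Typically $T$ is $\alpha$-averaged nonexpansive, that is, $T=(1-\alpha)\mathcal I+\alpha\mathcal N$ with $\mathcal N$ nonexpansive and $\alpha\in(0,1)$. If $\hat x$ is a fixed point, the residuals of the Picard iteration $x^{k+1}=Tx^k$ are nonincreasing and satisfy

$$\sum_{k=0}^\infty\|Tx^k-x^k\|^2\le\frac{\alpha}{1-\alpha}\|x^0-\hat x\|^2. \tag{1.1}$$

They are therefore $o(1/\sqrt k)$.

Faster methods exist. The Halpern iteration [9] has residual $O(1/k)$ [15], and this order is optimal in the worst case [17]. The Fast KM algorithm [6] has residual $o(1/k)$ for each fixed operator. Both methods carry extra vectors from one iteration to the next: an anchor in the first case, and information from the preceding iterate in the second.

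He, Li, Lin and Han [10] proposed to obtain momentum from the geometry of $x^k$, $Tx^k$ and $T^2x^k$ alone. Their Two-step KM Algorithm (TKMA) is

$$x^{k+1}=(1-t)T^2x^k+t\big(Tx^k+\theta_k(Tx^k-x^k)\big),\qquad \theta_k=\frac{\langle Tx^k-x^k,\,T^2x^k-Tx^k\rangle}{\|Tx^k-x^k\|^2}.$$

It outperforms both accelerated methods in their experiments, while the rate they prove, under additional assumptions, is $o(1/\sqrt k)$. This raises the question of whether some choice of the coefficients, possibly with more than two steps, gives an accelerated guarantee.

We call $\{x^k\}$ an *$m$-step KM sequence* if

$$x^{k+1}=\sum_{j=0}^m c_{k,j}T^jx^k,\qquad c_{k,j}\in\mathbb R,\qquad\sum_{j=0}^m c_{k,j}=1. \tag{1.2}$$

Nothing else is assumed about the coefficients. Besides TKMA, this covers SQUAREM [21] and the filter of [23]. It also covers minimal polynomial and reduced rank extrapolation in cycling mode [20], and restarted regularized nonlinear acceleration [19]. Any line search or safeguard that selects a point of the form (1.2) is allowed.

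The lower bounds known to us do not settle the question. A plane rotation is the worst case for the Picard iteration of a firmly nonexpansive operator [8], and linear operators give the order $1/\sqrt k$ for stationary methods [7]. For unrestricted adaptive coefficients, the available bounds have order $1/k$ [12, 17]. Moreover, Wu, Zheng, Cai and Luo [22] showed that unbounded stepsizes accelerate the extragradient method almost to order $1/k$ on biaffine problems. For gradient descent, stepsizes alone give a polynomial acceleration even on nonlinear problems [2]. The limits of that acceleration for predetermined schedules are studied in [11, 13, 16]. Our proof shares with that line of work the idea of using nonlinearity to penalize long steps.

Our contributions are as follows.

(i) We construct an $\alpha$-averaged nonexpansive operator $T$ with a fixed point, and a point $x^0$, such that for all $m,N\ge1$, every sequence (1.2) satisfies

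$$\|Tx^N-x^N\|\ge\frac{c}{\sqrt N\,\big(m+\log(N+M_N)\big)^{36}},\qquad M_N:=\max_{0\le k\le N}\|Tx^k-x^k\|. \tag{1.3}$$

The operator is independent of $m$, $N$ and the coefficients. We have not optimized the exponent $36$.

(ii) We deduce that $1/2$ is the best convergence exponent of (1.2), even when the number of steps per iteration grows like $k^{o(1)}$.

(iii) We give a two-step schedule with residual at most $2\|x^0-\hat x\|/(k+1)$ for every affine nonexpansive operator. Thus no linear example could prove (1.3).

Section 2 reformulates (1.2) and treats affine operators. Section 3 constructs the operator. Section 4 proves (1.3), and Section 5 concludes.

## 2. Multi-step KM algorithms and the affine case

Throughout, $F:=\mathcal I-T$. Expanding the inequality in [3, Proposition 4.35] gives the following criterion.

**Lemma 2.1.** *The operator $T$ is $\alpha$-averaged nonexpansive if and only if $\langle Fx-Fy,x-y\rangle\ge\frac1{2\alpha}\|Fx-Fy\|^2$ for all $x,y\in\mathcal H$.*

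With $h_{k,l}:=\sum_{j>l}c_{k,j}$, the iteration (1.2) becomes

$$x^{k+1}=x^k-\sum_{l=0}^{m-1}h_{k,l}\,F(T^lx^k), \tag{2.1}$$

where the $h_{k,l}$ are arbitrary real numbers.

For affine operators, acceleration follows from factoring the Cesàro polynomials into real quadratics. To control every iterate, we order the factors as in the fractal Chebyshev schedules of [1, 14].

**Theorem 2.2.** *There is a fixed choice of coefficients in (1.2), with $m=2$, such that for every affine nonexpansive $T$ with a fixed point $\hat x$ and every $x^0$,*

$$\|Tx^k-x^k\|\le\frac{2\|x^0-\hat x\|}{k+1},\qquad k\ge1 .$$

*Proof.* For $\beta\in(0,\pi)$ and $n$ a power of two, let

$$B_{n,\beta}(s):=\frac{s^{2n}-2s^n\cos\beta+1}{2-2\cos\beta}.$$

Then $B_{n,\beta}(1)=1$ and $B_{2n,\beta}=B_{n,\pi-\beta/2}B_{n,\beta/2}$. The factor $B_{n,\pi-\beta/2}$ has nonnegative coefficients.

Let the list $\mathcal L(1,\beta)$ consist of $B_{1,\beta}$. Let $\mathcal L(2n,\beta)$ be $\mathcal L(n,\pi-\beta/2)$ followed by $\mathcal L(n,\beta/2)$. By induction, $\mathcal L(n,\beta)$ consists of $n$ quadratics with product $B_{n,\beta}$, and the product of each proper initial segment has nonnegative coefficients.

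Take the polynomials $\sum_jc_{k,j}s^j$ to be $(1+s)/2$, followed by the members of $\mathcal L(1,\pi/2),\mathcal L(2,\pi/2),\mathcal L(4,\pi/2),\dots$. If $n$ is a power of two and $n\le k<2n$, the first $k$ of them have product

$$\frac{1-s^{2n}}{2n(1-s)}\,q(s),$$

where $q$ has nonnegative coefficients and $q(1)=1$. Let $U$ be the linear part of $T$. Then

$$x^k-Tx^k=\frac1{2n}(\mathcal I-U^{2n})\,q(U)(x^0-\hat x).$$

Since $\|U\|\le1$ and $2n\ge k+1$, the result follows. ∎

## 3. A worst-case averaged nonexpansive operator

The operator has a linear part and a nonlinear part. The linear part consists of slow rotations, and reducing it quickly requires frequent iterations with large coefficients. The nonlinear part consists of chains of matrix-valued *cells*. When a cell is large, it sends a small perturbation to the next cell, in an almost orthogonal direction at each Picard step. Large coefficients amplify these perturbations and make the next cell large. If this happens too often, the end of the chain is reached and the residual becomes huge.

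Complex inner products are linear in the first argument. We regard a complex Hilbert space as a real one with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The symbol $\Delta$ denotes the difference of a quantity at two arguments.

### 3.1. Auxiliary maps

Let $E_0$ be the complex space $\ell^2$, let $E:=\ell^2(\mathbb N_+;E_0)$, and let $Q_i$ be the projection onto the $i$th block of $E$. Let $\mathcal S$ be the space of Hilbert–Schmidt operators on $E$. We write $\|\cdot\|$ for its Hilbert norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $gf^*$ for the operator $v\mapsto\langle v,f\rangle g$.

For a singular value decomposition $Y=\sum_is_ig_if_i^*$ with $s_1\ge s_2\ge\cdots$, put

$$\Pi Y:=\sum_i\min\{s_i,1\}\,g_if_i^* .$$

If $\|B\|_{\rm op}\le1$, then

$$\operatorname{Re}\langle B-\Pi Y,Y-\Pi Y\rangle=\sum_i(s_i-1)_+\big(\operatorname{Re}\langle Bf_i,g_i\rangle-1\big)\le0.$$

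Thus $\Pi$ is the metric projection onto $\{B\in\mathcal S:\|B\|_{\rm op}\le1\}$. In particular, it is firmly nonexpansive.

**Lemma 3.1.** *Let $Y\in\mathcal S$ and $f,g\in E$.*

*(i) $|\langle(Y-\Pi Y)f,g\rangle|\le\|Yf\|\,\|Y^*g\|$.*

*(ii) If $\|f\|=\|g\|=1$, $\|Y\|_{\rm op}\ge1$ and $\operatorname{Re}\langle Yf,g\rangle\ge(1-\varepsilon)\|Y\|_{\rm op}$, then $|\langle(\Pi Y)f,g\rangle-1|\le2\sqrt\varepsilon$.*

*Proof.* Item (i) follows from $(s_i-1)_+\le s_i^2$ and the Cauchy–Schwarz inequality.

For (ii), we have $0\le s_i/s_1\le\min\{s_i,1\}$, so $\|2Y/s_1-\Pi Y\|_{\rm op}\le1$. Hence $\xi:=\langle(\Pi Y)f,g\rangle$ satisfies $\operatorname{Re}\xi\ge1-2\varepsilon$. Since $|\xi|\le1$, we get $|\xi-1|^2\le2-2\operatorname{Re}\xi\le4\varepsilon$. ∎

The next map is a truncation of the classical Gaussian embedding [18].

**Lemma 3.2.** *For every separable real Hilbert space $V$, there is a $2$-Lipschitz map $\psi:V\to E_0$ such that $\|\psi(w)\|=\min\{1,\|w\|\}$ and*

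$$\langle\psi(w),\psi(w')\rangle=e^{-\|w-w'\|^2/2}\qquad\text{whenever }\|w\|,\|w'\|\ge1 .$$

*Proof.* Let $\psi_0(w):=e^{-\|w\|^2/2}\bigoplus_{n\ge0}w^{\otimes n}/\sqrt{n!}$, and identify its target space with the real sequences in $E_0$. Then $\langle\psi_0(w),\psi_0(w')\rangle=e^{-\|w-w'\|^2/2}$. So $\psi_0$ takes unit values and is $1$-Lipschitz. Set $\psi(w):=\min\{1,\|w\|\}\psi_0(w)$. ∎

We also need a Lipschitz choice of directions on which a given operator is small. This uses infinite dimensionality, in the same spirit as the Lipschitz retraction of a ball onto its sphere [4]. For $u\in\ell^2(\mathbb N_+)$ and $\xi\in E_0$, write $u\otimes\xi:=(u_i\xi)_i\in E$.

**Lemma 3.3.** *For every $\tau>0$, there is a map $u$ from $\mathcal S$ to the unit sphere of $\ell^2(\mathbb N_+)$ with the following properties.*

*(i) $\|u(G)-u(G')\|^2\le\|G-G'\|^2/(8\tau^2)$.*

*(ii) If $\|\xi\|\le1$ and $v=u(G)\otimes\xi$, then $\|Gv\|\le8\tau$ and $\|G^*v\|\le8\tau$.*

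*Proof.* The seminorms $d_i(G):=(\|GQ_i\|^2+\|Q_iG\|^2)^{1/2}$ satisfy $\sum_id_i(G)^2=2\|G\|^2$. Put $\theta_0:=\pi/2$ and $P_0:=0$, and for $i\ge1$ put

$$\theta_i:=\min\Big\{\frac{d_i(G)}{4\tau},\frac\pi2\Big\},\qquad P_i:=\prod_{j\ge i}\cos\theta_j,\qquad u_i:=P_i\sin\theta_{i-1}.$$

Then $P_i\to1$ and $u_i^2=P_i^2-P_{i-1}^2$, so $\|u\|=1$.

Define unit vectors by $u^{(0)}:=(1)$ and $u^{(n)}:=(u^{(n-1)}\cos\theta_n,\ \sin\theta_n)$. They converge coordinatewise to $u$. Writing $\theta_n'$ for the angles of $G'$, we have

$$\|\Delta u^{(n)}\|^2=2-2\cos(\theta_n-\theta'_n)+\cos\theta_n\cos\theta'_n\,\|\Delta u^{(n-1)}\|^2\le|\Delta\theta_n|^2+\|\Delta u^{(n-1)}\|^2 .$$

Since $|\Delta\theta_n|\le d_n(G-G')/(4\tau)$, Fatou's lemma gives (i).

For (ii), note that $u_i=0$ whenever $\theta_i=\pi/2$. Hence both $\|Gv\|$ and $\|G^*v\|$ are at most $\sum_iu_id_i(G)=4\tau\sum_iu_i\theta_i$. On $[0,\pi/2]$, both $\sin^2\theta$ and $\theta^2\cos\theta$ are at most $2(1-\cos\theta)$. Therefore

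$$u_i\theta_i\le\tfrac12P_i\sin^2\theta_{i-1}+\tfrac12P_i\theta_i^2\le(P_i-P_{i-1})+(P_{i+1}-P_i).$$

Summing over $i$ gives $\sum_iu_i\theta_i\le2$. ∎

For $0<\tau\le1/6$, $Y\in\mathcal S$ and $w\in V$, define

$$v(Y,w):=u(\Pi Y)\otimes\psi(w),\qquad Z(Y,w):=\tau\,v(Y,w)\,v(Y,w)^*,$$

$$D(Y,w):=\Pi Y+\Pi\big(Y+Z(Y,w)\big).$$

Clearly $\|Z\|_{\rm op}\le\tau$, $\|D\|_{\rm op}\le2$ and $\|D(Y,w)\|\le2\|Y\|+\|w\|$.

**Lemma 3.4.** *For any two arguments of $D$,*

$$\operatorname{Re}\langle\Delta D,\Delta Y\rangle\ge\tfrac14\|\Delta D\|^2-\tfrac12\|\Delta w\|^2 .$$

*Proof.* Let $G:=\Pi Y$ and $H:=\Pi(Y+Z)$. By Lemmas 3.2 and 3.3,

$$\|\Delta Z\|\le2\tau\|\Delta v\|\le\|\Delta G\|/\sqrt2+4\tau\|\Delta w\|.$$

Hence $\|\Delta Z\|^2\le\|\Delta G\|^2+\|\Delta w\|^2$. Firm nonexpansiveness of $\Pi$ gives $\operatorname{Re}\langle\Delta G,\Delta Y\rangle\ge\|\Delta G\|^2$ and

$$\operatorname{Re}\langle\Delta H,\Delta Y\rangle\ge\|\Delta H\|^2-\|\Delta H\|\|\Delta Z\|\ge\tfrac12\|\Delta H\|^2-\tfrac12\|\Delta Z\|^2 .$$

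Add these two inequalities and use $\|\Delta D\|^2\le2\|\Delta G\|^2+2\|\Delta H\|^2$. ∎

### 3.2. Definition of the operator

Fix $\alpha\in(0,1)$. From now on, $c$ denotes positive constants depending only on $\alpha$, and the constants in $O(\cdot)$ depend only on $\alpha$. We fix an integer $K_0=K_0(\alpha)$ large enough that the finitely many inequalities below that require $K$ to be large hold for all $K\ge K_0$.

**The linear part.** Let $\kappa:=2+1/\alpha$. On $[-1/\kappa,1/\kappa]$ define

$$\zeta(t):=\kappa t^2+\mathrm it,\qquad d\mu(t):=\frac{dt}{|t|\log^2|t|}.$$

The measure $\mu$ is finite. Let $\mathcal H_0:=L^2(\mu;\mathbb C)$, and let $A$ be multiplication by $\zeta$. We have

$$|\zeta|^2\le2t^2,\qquad\operatorname{Re}\zeta\ge\Big(1+\frac1{2\alpha}\Big)|\zeta|^2,\qquad|1-\zeta|\le1. \tag{3.1}$$

**The chains.** There is one chain for each pair of integers $(K,r)$ with $K\ge K_0$ and $0\le r\le K$. Its parameters are

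$$\tau:=K^{-2},\qquad\eta:=K^{-3},\qquad b=b_r:=2^rK^{52},\qquad\delta:=K^{-3}b^{-1/2},$$

$$\gamma:=K^{26}\delta^2,\qquad z:=\gamma+\mathrm i\delta,\qquad R:=2K^{-12}\delta^{-2}=2K^{-6}b .$$

Note that $\delta\le K^{-29}$ and $\gamma\le K^{-3}\delta$. The cell map of the chain is

$$\Phi(Y,w):=zY+\eta D(Y,w).$$

The chain has $K$ cells $Y_1,\dots,Y_K\in\mathcal S$, with weights $\sigma_j:=2^{-8K}K^{j-1}$. We suppress the indices $(K,r)$.

Let $\mathcal H$ be the separable real Hilbert space of all $x=(\varphi,(Y_j)_{K,r,j})$ with $\varphi\in\mathcal H_0$ and

$$\|x\|^2:=\|\varphi\|^2+\sum_{K,r}\sum_{j=1}^K\sigma_j^2\|Y_j\|^2<\infty .$$

The *inputs* of the cells of a chain are

$$w_1:=2^{6K}A\varphi\in\mathcal H_0,\qquad w_j:=\sqrt\gamma\,Y_{j-1}\in\mathcal S\quad(2\le j\le K).$$

We define

$$Fx:=\big(A\varphi,\ (\Phi(Y_j,w_j))_{K,r,j}\big),\qquad T:=\mathcal I-F,\qquad x^0:=(\mathbf 1,0), \tag{3.2}$$

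where $\mathbf 1$ is the constant function.

**Proposition 3.5.** *The operator $T$ maps $\mathcal H$ into itself, is $\alpha$-averaged nonexpansive, and satisfies $T0=0$.*

*Proof.* The weights were chosen so that

$$\sigma_1^2\|w_1\|^2=2^{-4K}\|A\varphi\|^2,\qquad\eta\sigma_j^2\|w_j\|^2=\frac\gamma K\,\sigma_{j-1}^2\|Y_{j-1}\|^2\quad(j\ge2).$$

Together with $\|D(Y,w)\|\le2\|Y\|+\|w\|$, this gives $\|Fx\|=O(\|x\|)$. Hence $T$ is well defined and $T0=0$.

The same identities hold for differences. By Lemma 3.4, in each chain,

$$\sum_j\sigma_j^2\operatorname{Re}\langle\Delta\Phi_j,\Delta Y_j\rangle\ge\sum_j\sigma_j^2\Big(\frac\gamma2\|\Delta Y_j\|^2+\frac\eta4\|\Delta D_j\|^2\Big)-2^{-4K}\|A\Delta\varphi\|^2 .$$

Also, $\|\Delta\Phi_j\|^2\le4\delta^2\|\Delta Y_j\|^2+2\eta^2\|\Delta D_j\|^2$. So the expression in parentheses is at least $\frac1{2\alpha}\|\Delta\Phi_j\|^2$ once $K^3\ge4/\alpha$.

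Finally, $\sum_{K,r}2^{-4K}\le1$, and (3.1) gives $\operatorname{Re}\langle A\Delta\varphi,\Delta\varphi\rangle\ge(1+\frac1{2\alpha})\|A\Delta\varphi\|^2$. Summing over all components yields the inequality of Lemma 2.1. ∎

## 4. Convergence rate analysis

In this section $T$ and $x^0$ are given by (3.2), and $K\ge\max\{K_0,m\}$. For a coefficient vector $h=(h_0,\dots,h_{m-1})$ in (2.1), set

$$a:=\sum_lh_l,\qquad L:=\max_l|h_l|,\qquad J:=(L-K|a|)_+,\qquad\omega:=J+K^{52}. \tag{4.1}$$

We call $J$ the *size* and $\omega$ the *cost* of the iteration. The first lemma bounds the progress on a slow rotation in terms of the cost.

**Lemma 4.1.** *Let $0<t\le K^{-29}$. Suppose that $\lambda,\lambda_0,\dots,\lambda_{m-1}\in\mathbb C$ satisfy $|\operatorname{Im}\lambda|=t$, $|\operatorname{Re}\lambda|\le2K^{26}t^2$ and $|\lambda_l-\lambda|\le K^2t^2$. Then*

$$\Big|1-\sum_lh_l\lambda_l\Big|\ge1-K^3t^2\omega .$$

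*Proof.* Put $\nu:=3K^{26}t\le1$. Since $L\le J+K|a|$, the left side is at least

$$|1-a\lambda|-K^3t^2L\ge\sqrt{1+a^2t^2}-\nu|a|t-K^3t^2J .$$

By the Cauchy–Schwarz inequality, $\sqrt{1+a^2t^2}-\nu|a|t\ge\sqrt{1-\nu^2}\ge1-9K^{52}t^2$. As $K^3\ge9$, the claim follows. ∎

We now study one cell of a chain $(K,r)$ during one iteration (2.1) from a point $x$. For $0\le l<m$, let $Y^{(l)}$ and $w^{(l)}$ be the cell and its input at $T^lx$. Let $v^{(l)},Z^{(l)},D^{(l)},\Phi^{(l)}$ be the corresponding values of $v,Z,D,\Phi$. Then $Y^{(l+1)}=Y^{(l)}-\Phi^{(l)}$, and the value of the cell after the iteration is

$$Y^+=Y^{(0)}-\sum_lh_l\Phi^{(l)} .$$

We have $\frac12\le|1-z|^m\le1$, $\|D\|_{\rm op}\le2$ and $m\eta\le\tau$. Hence

$$\big\|Y^{(l')}-(1-z)^{l'-l}Y^{(l)}\big\|_{\rm op}\le2\tau,\qquad0\le l\le l'<m. \tag{4.2}$$

We say that $m$ vectors are *separated* if their norms and their mutual distances are all at least $K$.

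The next lemma shows that an iteration of large size makes a cell with separated inputs large. It assumes nothing about the current value of the cell, so earlier iterations cannot prevent this.

**Lemma 4.2.** *If $w^{(0)},\dots,w^{(m-1)}$ are separated and $J\ge b$, then $\|Y^+\|_{\rm op}\ge2R$.*

*Proof.* Choose $n$ with $|h_n|=L$. By Lemma 3.2, the $v^{(l)}$ are unit vectors, and

$$|\langle v^{(l)},v^{(n)}\rangle|\le e^{-K^2/2}\le\tau\qquad(l\ne n).$$

Obtain $f$ from $v^{(n)}$ by removing its components along the right singular vectors of $Y^{(n)}$ whose singular values exceed $1$. Obtain $g$ from $v^{(n)}$ in the same way, using the left singular vectors. Then $\|f\|,\|g\|\le1$. By Lemma 3.3(ii),

$$\|Y^{(n)}f\|^2+\|v^{(n)}-f\|^2=\|(\Pi Y^{(n)})v^{(n)}\|^2\le64\tau^2,$$

and likewise $\|(Y^{(n)})^*g\|^2+\|v^{(n)}-g\|^2\le64\tau^2$. In particular,

$$\langle Z^{(l)}f,g\rangle=\tau\langle f,v^{(l)}\rangle\langle v^{(l)},g\rangle=\tau\mathbf 1_{\{l=n\}}+O(\tau^2).$$

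By (4.2), $\|Y^{(l)}f\|$ and $\|(Y^{(l)})^*g\|$ are $O(\tau)$ for every $l$. The same holds with $Y^{(l)}+Z^{(l)}$ in place of $Y^{(l)}$. Put $y_l:=\langle Y^{(l)}f,g\rangle$, so that $y_l=O(\tau)$. Applying Lemma 3.1(i) to both terms of $D^{(l)}$ gives

$$\langle\Phi^{(l)}f,g\rangle=(z+2\eta)y_l+\eta\tau\mathbf 1_{\{l=n\}}+O(\eta\tau^2). \tag{4.3}$$

Since $|z|\le\eta$, the right side is $O(\eta\tau)$. Thus $y_l=y_0+O(m\eta\tau)=y_0+O(\tau^2)$, and we may replace $y_l$ by $y_0$ in (4.3). Multiplying by $h_l$ and summing, we obtain

$$\langle Y^+f,g\rangle=-\eta\tau h_n+y_0-a(z+2\eta)y_0+O(mL\eta\tau^2).$$

The hypothesis $J\ge b$ implies $|a|\le L/K$ and $L\ge b\ge K/\eta$. Also $m\tau\le1/K$. So each of the last three terms is $O(\eta\tau L/K)$. Therefore

$$\|Y^+\|_{\rm op}\ge\tfrac12\eta\tau L\ge\tfrac12K^{-5}b\ge2R. \qquad ∎$$

Once a cell is large, it behaves like a slow rotation, whatever its inputs are.

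**Lemma 4.3.** *If $X:=\|Y^{(0)}\|_{\rm op}\ge R$, then:*

*(i) $\|Y^+\|_{\rm op}\ge\big(1-\omega/(K^3b)\big)X$;*

*(ii) the vectors $\sqrt\gamma\,Y^{(0)},\dots,\sqrt\gamma\,Y^{(m-1)}$ are separated;*

*(iii) $\|\Phi^{(0)}\|\ge1$.*

*Proof.* Choose unit vectors $f,g$ with $\langle Y^{(0)}f,g\rangle=X$. Note that $1/X\le K^{12}\delta^2\le\delta$.

Let $B$ be $Y^{(l)}$ or $Y^{(l)}+Z^{(l)}$, and let $\xi:=(1-z)^l$. By (4.2), $\|B-\xi Y^{(0)}\|_{\rm op}\le1$. Moreover, $|\xi|\ge\frac12$ and $\arg\xi=O(K\delta)$. Hence

$$1\le\|B\|_{\rm op}\le|\xi|X+1,\qquad\operatorname{Re}\langle Bf,g\rangle\ge|\xi|X\big(1-O(K^2\delta^2)\big)-1 .$$

Lemma 3.1(ii) therefore applies with $\varepsilon=O(K^{12}\delta^2)$. It gives $\langle D^{(l)}f,g\rangle=2+O(K^6\delta)$. We also have

$$y_l:=\langle Y^{(l)}f,g\rangle=\xi X+O(1)=X\big(1+O(K\delta)\big).$$

Set $\lambda_l:=\langle\Phi^{(l)}f,g\rangle/X$ and $\lambda:=z+2\eta/X$. The last two estimates show that

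$$\lambda_l-\lambda=O(K\delta^2)+O(\eta K^6\delta/X)=O(K\delta^2).$$

Furthermore, $\operatorname{Im}\lambda=\delta$ and $0\le\operatorname{Re}\lambda\le2K^{26}\delta^2$. Since $\langle Y^+f,g\rangle=X(1-\sum_lh_l\lambda_l)$ and $K^3\delta^2=1/(K^3b)$, Lemma 4.1 with $t=\delta$ proves (i).

Next, $\operatorname{Im}\lambda_l\ge\delta/2$ and $y_l-y_{l+1}=X\lambda_l$. So the $Y^{(l)}$ have mutual distances at least $X\delta/2$. Their norms are at least $|y_l|\ge X/2$. As $\sqrt\gamma R\delta/2=K$, item (ii) follows.

Finally, $\|\Phi^{(0)}\|\ge X|\lambda_0|\ge R\delta/2\ge1$, which is (iii). ∎

We turn to the linear part. For an $m$-step KM sequence from $x^0$, the $\mathcal H_0$-component of $x^k$ is $p_k(\zeta)$, where

$$p_k:=q_0q_1\cdots q_{k-1},\qquad q_k(s):=1-\sum_{l=0}^{m-1}h_{k,l}\,s(1-s)^l. \tag{4.4}$$

We use two classical inequalities for a complex polynomial $P$ of degree at most $n$ (see [5]):

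$$\max_{[-1,1]}|P'|\le n^2\max_{[-1,1]}|P|,\qquad\max_{[-1,1]}|P|\le(n+1)\|P\|_{L^2[-1,1]}. \tag{4.5}$$

The first is Markov's inequality. The second follows by expanding $P$ in Legendre polynomials.

**Lemma 4.4.** *(i) Let $q$ be a polynomial of degree at most $d$, where $d\ge1$, with $q(0)=1$. For $j\in\{1,2\}$ and $0<\rho\le1/\kappa$,*

$$\Big(\int_{-\rho}^\rho|\zeta^jq(\zeta)|^2\,d\mu\Big)^{1/2}\ge\frac{c\,\rho^j}{d^{2j+1}|\log\rho|}.$$

*(ii) In every iteration $k<2^K$, the inputs of the first cell of each chain $(K,r)$ are separated.*

*Proof.* The polynomial $P(s):=\zeta(\rho s)^jq(\zeta(\rho s))$ has degree at most $6d$, and $|P^{(j)}(0)|=j!\,\rho^j$. By (4.5), $\|P\|_{L^2[-1,1]}\ge c\rho^jd^{-2j-1}$. For $0<|t|\le\rho\le1/3$ we have $|t|\log^2|t|\le2\rho\log^2\rho$. The substitution $t=\rho s$ now proves (i).

The inputs in (ii) are $w^{(l)}=2^{6K}\zeta(1-\zeta)^lp_k(\zeta)$. For $l<l'$,

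$$w^{(l)}-w^{(l')}=2^{6K}(l'-l)\,\zeta^2q(\zeta)$$

for a polynomial $q$ with $q(0)=1$. Both $q$ and $(1-s)^lp_k(s)$ have degree at most $m(k+1)\le K2^K$. By (i) with $\rho=1/\kappa$, all the required norms are at least $c\,2^{6K}(K2^K)^{-5}\ge K$. ∎

Let $J_k$ and $\omega_k$ be the size and the cost of iteration $k$. The following proposition says that iterations of large size must be rare.

**Proposition 4.5.** *Suppose that $N\le2^K$ and $\|Fx^k\|\le2^K$ for $0\le k\le N$. For $0\le r\le K$, let*

$$n_r:=\#\{k<N:J_k\ge b_r\},\qquad S_r:=\sum_{k<N,\ J_k<b_r}\omega_k .$$

*Then $n_r\le K+S_r/(Kb_r)$.*

*Proof.* We work in the chain $(K,r)$ and call an index $k<N$ *large* if $J_k\ge b$. Let $k_1<\dots<k_K$ be consecutive large indices. We claim that the other indices between $k_1$ and $k_K$ have total cost greater than $K^2b$.

Suppose not. We show by induction on $j$ that the inputs of cell $j$ are separated in iteration $k_j$. For $j=1$, this is Lemma 4.4(ii).

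Assume the statement for some $j<K$. By Lemma 4.2, cell $j$ of $x^{k_j+1}$ has operator norm at least $2R$. As long as this norm is at least $R$, Lemma 4.3(i) shows that iteration $k$ multiplies it by at least $1-\omega_k/(K^3b)$. For $k_j<k<k_{j+1}$, every partial product of these factors is at least

$$1-\frac{K^2b}{K^3b}\ge\frac12 .$$

So cell $j$ of $x^{k_{j+1}}$ has operator norm at least $R$. By Lemma 4.3(ii), the inputs of cell $j+1$ are separated in iteration $k_{j+1}$. This completes the induction.

By Lemma 4.2, cell $K$ of $x^{k_K+1}$ has operator norm at least $2R$. Lemma 4.3(iii) then gives

$$\|Fx^{k_K+1}\|\ge\sigma_K=2^{-8K}K^{K-1}>2^K .$$

Since $k_K+1\le N$, this contradicts the hypothesis and proves the claim.

The large indices contain $\lfloor n_r/K\rfloor$ disjoint groups of $K$ consecutive ones. Hence $\lfloor n_r/K\rfloor K^2b\le S_r$, and the result follows. ∎

We can now prove the main theorem.

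**Theorem 4.6.** *Let $\alpha\in(0,1)$, and let the $\alpha$-averaged nonexpansive operator $T$ and the point $x^0$ be given by (3.2). There is $c>0$, depending only on $\alpha$, such that for all $m,N\ge1$ and every $m$-step KM sequence $x^0,\dots,x^N$,*

$$\|Tx^N-x^N\|\ge\frac{c}{\sqrt N\,\big(m+\log(N+M_N)\big)^{36}},\qquad M_N=\max_{0\le k\le N}\|Tx^k-x^k\| .$$

*Proof.* Let $K:=\max\{K_0,\,m,\,\lceil\log_2(N+M_N)\rceil\}$. Then Proposition 4.5 applies, and $K=O(m+\log(N+M_N))$.

We first bound the total cost of all but a few iterations. By (4.1), $S_0\le2b_0N$. An index counted in $S_{r+1}$ but not in $S_r$ is counted by $n_r$, and its cost is at most $3b_r$. Thus, for $r<K$,

$$S_{r+1}\le S_r+3b_rn_r\le(1+3/K)S_r+3Kb_r .$$

Since $(1+3/K)^K\le e^3$ and $\sum_{i<r}b_i\le b_r$, it follows that

$$S_r\le e^3(2b_0N+3Kb_r),\qquad0\le r\le K .$$

Fix $r\le K$ with $N\le2^r<2N$. Then $S_r=O(Kb_r)$. Using Proposition 4.5 once more, we get

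$$S_r=O(K^{53}N),\qquad n_r\le K+O(1)\le2K. \tag{4.6}$$

Let $\rho:=K^{-29}N^{-1/2}$ and $0<|t|\le\rho$. By (3.1), $|\zeta(1-\zeta)^l-\zeta|\le2Kt^2$ for $l<m$. So Lemma 4.1 applies to each factor $q_k(\zeta(t))$ in (4.4), with $\lambda=\zeta(t)$. By (4.6),

$$\prod_{k<N,\ J_k<b_r}|q_k(\zeta(t))|\ge1-K^3\rho^2S_r=1-O(K^{-2})\ge\tfrac12 .$$

Let $q$ be the product of the remaining $n_r$ factors of $p_N$. It has degree at most $2K^2$, and $q(0)=1$. Since $|\log\rho|=O(K)$, Lemma 4.4(i) yields

$$\|Fx^N\|\ge\|\zeta\,p_N(\zeta)\|_{\mathcal H_0}\ge\frac12\Big(\int_{-\rho}^\rho|\zeta\,q(\zeta)|^2d\mu\Big)^{1/2}\ge\frac{c\,\rho}{K^7}=\frac{c}{K^{36}\sqrt N}. \qquad ∎$$

**Corollary 4.7.** *Let $T$ and $x^0$ be as in Theorem 4.6. Suppose that each $x^{k+1}$ is an affine combination of $x^k,Tx^k,\dots,T^{m_k}x^k$, where $m_k\le k^{o(1)}$. Then*

$$\limsup_{k\to\infty}\,k^p\,\|Tx^k-x^k\|=\infty\qquad\text{for every }p>1/2 .$$

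*Proof.* The statement is clear if the residuals are unbounded. Otherwise $M_N$ is bounded. Theorem 4.6 with $m=\max_{k<N}m_k$ then gives $\|Tx^N-x^N\|\ge N^{-1/2-o(1)}$. ∎

By (1.1), the Picard iteration attains the exponent $1/2$, so this exponent is optimal for the whole class. The same inequality shows that the logarithmic factor in Theorem 4.6 cannot be removed entirely: the squared Picard residuals of a fixed operator are summable.

Theorem 4.6 holds for every choice of coefficients, so it holds for every realization of a randomized rule. It also restricts methods tuned to a known horizon. Reaching the residual $N^{-1/2-\varepsilon}$ at a large iteration $N$ requires either $m\ge cN^{\varepsilon/36}$, or an earlier residual of at least $\exp(cN^{\varepsilon/36})$.

## 5. Conclusion

Two-step KM algorithms can attain the optimal order $1/k$ on affine nonexpansive operators. On general averaged nonexpansive operators, no rule for combining a bounded or subpolynomial number of Picard iterates improves the convergence exponent $1/2$. A gain in the exponent for TKMA or for cycled extrapolation must therefore come from additional structure, such as an error bound or a gradient structure. The Halpern and Fast KM iterations avoid the lower bound because they retain vectors between iterations.

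Our result does not cover methods whose inner evaluation points are not Picard iterates, such as general restarted Anderson acceleration. It also leaves open the sharp powers of $m$ and $\log N$, and whether the dependence on $M_N$ can be removed.
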